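# Sparse Group Lasso with a Weak Group Penalty: Sample Complexity of the Best Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noiseless observations $\ell_1+\ell_{1,2}$ minimization needs when the design may be chosen freely. The target has at most $s$ nonzero entries, lying in at most $s_g$ of $d$ groups of size $b$. The known lower bound does not depend on the weight $\sqrt\tau$ of the group penalty. We improve it by a power of $\Gamma=1+s/(s_g(1+\tau))$. For $s_g\ge2$, stable recovery needs order $\sqrt\Gamma\,s_g\log(ed/s_g)/\log(e\Gamma)$ observations on every design. For bounded $s_g$ and $\log d\ge8^b$, this is sharp up to the factor $\log(e\Gamma)$; in that range plain $\ell_1$ minimization succeeds with $O(\sqrt s\log d)$ observations. For $s_g\ge6$, a smaller power of $\Gamma$ is necessary even for exact recovery without stability. For bounded $s_g$, $\tau\ge1$ and large $d$, exact recovery is possible with $O(\Gamma^{1/4}\log d)$ observations, so it is polynomially cheaper than stable recovery.

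## 1 Introduction

Consider noiseless double sparse regression,
$$y=X\beta^*,\qquad X=[X_{(1)}\ \cdots\ X_{(d)}],\qquad X_{(j)}\in\mathbb R^{n\times b}.$$
The vector $\beta^*$ is *$(s,s_g)$-sparse*: it has at most $s$ nonzero entries and at most $s_g$ nonzero groups. The noiseless form of the sparse group Lasso [2] is
$$\min_\beta\ \|\beta\|_1+\sqrt\tau\,\|\beta\|_{1,2}\quad\text{subject to}\quad X\beta=y,\tag{1}$$
where $\|\beta\|_{1,2}=\sum_j\|\beta_{(j)}\|_2$. Cai, Zhang and Zhou [1, Theorem 2] proved that if (1) recovers all such vectors, then
$$n\gtrsim s_g\log(d/s_g)+s\log(es_gb/s).\tag{2}$$
This holds for every design and every $\tau$. They essentially matched it at the single value $\tau=s/s_g$, using random designs. This paper asks how far (2) can be improved for smaller $\tau$.

### 1.1 Designs and Penalties

Group structure can enter through the penalty or through the design. The standard Gaussian analysis charges a factor $\Gamma=1+s/(s_g(1+\tau))$ for underweighting the group penalty. The bound (2) leaves open whether a well-chosen design can remove this charge.

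We show that a good design reduces the charge but cannot remove it. For bounded $s_g\ge6$ and large $d$, the table gives our bounds on the least possible $n/\log d$. The lower bounds omit powers of $\log(e\Gamma)$.

| Guarantee | Every design needs | Some design achieves |
|---|---|---|
| Stable, $0\le\tau\le s$ | $(s/(1+\tau))^{1/2}$ | $(s/(1+\tau))^{1/2}$ |
| Exact, $1\le\tau\le s$ | $(s/\tau)^{1/6}$ | $(s/\tau)^{1/4}$ |
| Exact, $\tau=0$ | $s^{1/4}$ | $s^{1/2}$ |

In every row, (2) gives only a constant.

### 1.2 Optimality and Related Literature

The bound (2) comes from packing a quotient space, as in [6]; see [7] for mixed norms. Li, Zhang and Yin [3] sharpened the upper bounds of [1], again at $\tau=s/s_g$. The lower bounds for combined penalties in [4, 5] concern generic measurements and do not address the best design.

The closest work on designed matrices is by Indyk and Razenshteyn [8]. For $s=s_gb$, they obtain stable recovery in $\ell_1$ from $O(s(1+\log_b(d/s_g)))$ observations, using an exhaustive decoder. They prove this optimal among matrices with an $\ell_1$ restricted isometry property. For bounded $s_g$ and large $d$, Theorem 2 reduces their $b\log d/\log b$ to $\sqrt b\log d$, with $\ell_1$ minimization as the decoder. Our lower bounds assume no isometry property.

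The lower bounds use Pisier's regular ellipsoids [9], recently sharpened in [10]. The construction borrows the subset pattern of coded caching [11]. Restricting its tensor powers to a code is in the spirit of [12], and the passage from Gram matrices to recovery is a block coherence argument as in [13].

### 1.3 Organization of the Paper

Section 2 treats stable recovery and Section 3 exact recovery. Section 4 lists the remaining gaps. Proofs are in Section 5, and technical lemmas are in the Appendix.

## 2 Stable Recovery

### 2.1 Notation and Preliminaries

Throughout, $1\le s_g\le d$, $s_g\le s\le s_gb$ and $\tau\ge0$. Put
$$s_0=\frac s{s_g},\qquad L=\log\frac{ed}{s_g},\qquad\Gamma=1+\frac{s_0}{1+\tau},\qquad\|v\|=\|v\|_1+\sqrt\tau\,\|v\|_{1,2}.$$
For a set $G$ of groups, $v_{(G)}$ equals $v$ on $G$ and zero elsewhere, so $\|v\|=\|v_{(G)}\|+\|v_{(G^c)}\|$. The entry of $v$ in group $j$ at position $i\in[b]$ is $v_{j,i}$. Constants $c,C$ are absolute unless subscripted.

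**Definition 1.** A design $X$ is *exact* if every $(s,s_g)$-sparse $\beta$ is a minimizer of (1) with $y=X\beta$. It is *$A$-stable*, for $A\ge1$, if for all vectors $\beta,z$,
$$Xz=X\beta,\quad\|z\|\le\|\beta\|\qquad\Longrightarrow\qquad\|z-\beta\|\le A\min_{\beta'\ (s,s_g)\text{-sparse}}\|\beta-\beta'\|.$$

Exactness is the hypothesis behind (2). Stability is the guarantee that null space and dual certificate arguments provide; compare [14, Theorem 4.14].

A stable design is exact. An exact design has no nonzero $(s,s_g)$-sparse vector in its kernel, so it has $n\ge s$.

### 2.2 Sample Complexity

**Theorem 1 (Lower bound for stable recovery).** *If $s_g\ge2$, every $A$-stable design satisfies*
$$n\ge c_A\,\frac{\sqrt\Gamma}{\log(e\Gamma)}\,\sqrt{s_gL\,(s+s_gL)}.$$

The square root of $\Gamma$ cannot be replaced by a larger power.

**Theorem 2 (Upper bound for stable recovery).**

*(i) If $\log d\ge8^b$, there is a $4$-stable design with $n\le Cs_g^3\sqrt\Gamma\log d$.*

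*(ii) For each $\delta\in(0,1)$ there is $C_\delta$ such that, if $\log d\ge b^{C_\delta}$, there is a $4$-stable design with $n\le C_\delta b^\delta s_g^3\sqrt\Gamma\log d$.*

**Remark 1 (Optimality and comparison).** For bounded $s_g\ge2$ and $\log d\ge8^b$, the two theorems determine the sample complexity for every $\tau$, up to a factor $\log(e\Gamma)$. Theorem 1 itself needs no condition on $d$. When $s=s_gb$, its ratio to (2) is at least of order $\sqrt{\min(L,b)/(1+\tau)}\,/\log(eb)$.

### 2.3 Proof Sketches

For Theorem 1, cut a sparse vector into $m\asymp\Gamma$ pieces. Move each piece to other groups where its image under $X$ is close in a suitable Euclidean norm. Different pieces move to different groups, which is cheap because the group penalty is weak. With random signs, the $m$ errors add up to order $\sqrt m$ only. If $n$ is small, this produces a distant competitor with almost the same objective value.

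For Theorem 2, we make the cross-Gram matrices nearly diagonal. Call $X$ a *$(\kappa,q)$-design* if $X_{(j)}^\top X_{(j)}=I$ for all $j$ and, for $j\ne k$,
$$X_{(k)}^\top X_{(j)}=\Delta_{kj}+R_{kj},\qquad\Delta_{kj}\text{ diagonal},\qquad\|\Delta_{kj}\|_{\rm op}\le\kappa,\qquad\|R_{kj}\|_{\rm op}\le1/q.$$
The usual union bound for independent random columns asks for order $q^2\log d$ rows. Exterior products make the dependence on $q$ linear.

**Lemma 1.** *Let $\kappa\in(0,1)$ and let $q\ge1$ be an integer. There is a $(\kappa,q)$-design with*

*(i) $n\le Cq\kappa^{-2}\log d$, if $\log d\ge8^b$;*

*(ii) $n\le C_\delta b^\delta q\kappa^{-2}\log d$, if $\delta\in(0,1)$ and $\log d\ge b^{C_\delta}$.*

## 3 Exact Recovery

A competitor with almost the same objective value does not contradict exactness. An additional mixed volume argument produces one with a strictly smaller value.

**Theorem 3 (Lower bound for exact recovery).** *Let $s_g\ge6$ and $K\ge2$. If an exact design has $n\le Ks_gL$, then*
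$$s_0\le C\,K^4\min(K,s_g)\,(1+\tau K^2)\log^2K.$$

When $L\ge b$, the right side of (2) has order $s_gL$. We can then say precisely for which $\tau$ it is attainable.

**Corollary 1.** *Let $s_g\ge6$ and $L\ge b$, and let $n_{\rm ex}$ be the least number of rows of an exact design. Then*
$$c\,\Gamma^{1/8}\le\max\Big\{2,\frac{n_{\rm ex}}{s_gL}\Big\}\le C\,\Gamma.$$
*Hence some design attains (2) up to a constant if and only if $1+\tau\gtrsim s/s_g$.*

In this range, therefore, no choice of design permits a group weight of smaller order than the one in [1], unless $s/s_g$ is bounded.

The next example shows that Theorem 1 fails without stability.

**Theorem 4 (Upper bound for exact recovery).** *Let $\tau\ge1/s$ and $d\ge d_0(s,s_g,b,\tau)$. There is a design with*
$$n\le Cs_g^5\,(1+s/\tau)^{1/4}\log d$$
*for which every $(s,s_g)$-sparse vector is the unique solution of (1).*

**Remark 2.** Take $\tau=1$, $s_g=2$ and $d$ large. Exact recovery is possible with $O(s^{1/4}\log d)$ observations. Stable recovery with any fixed constant needs order $s^{1/2}\log d/\log s$.

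## 4 Discussions

Three gaps remain. The exponent for exact recovery is not determined; for bounded $s_g\ge6$ and $\tau\ge1$ it lies between $1/6$ and $1/4$. The upper bounds lose powers of $s_g$. They also need $\log d$ to be at least polynomial in $b$, so the designs serve to mark the limits of lower bounds and are not proposed for practical use. We have not treated noisy observations.

## 5 Proofs

Both lower bounds use the following setup. Given $g$, form $g$ disjoint bins, each containing $D=\lfloor d/g\rfloor$ groups. A *transversal* is a set $J$ containing one group from each bin. Transversals carry the uniform probability measure. We take $g=\lfloor s_g/2\rfloor$ or $g=\lfloor s_g/6\rfloor$, so $g\asymp s_g$ and $\log D\asymp L$.

Given integers $u,m$ with $mu\le s_0$, *chunk* $i\in[m]$ consists of the positions $(i-1)u+1,\dots,iu$.

### 5.1 Proof of Lemma 1

If $q\ge b$, take unit vectors $\xi_j$ in dimension $C\kappa^{-2}\log d$ with $|\langle\xi_j,\xi_k\rangle|\le\kappa$, and let column $(j,i)$ be $e_i\otimes\xi_j$. From now on assume $q<b$.

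Fix integers $q_0\ge2$ and $t,\ell,\ell_0\ge1$, and put $B=q_0t$. Identify the $b$ positions with words in $[B]^\ell$ at mutual Hamming distance at least $\ell_0$. The parameters are chosen at the end.

On the exterior algebra of $\mathbb R^B$, let $c_a^*\omega=e_a\wedge\omega$, and let $c_a$ be its adjoint. These operators have norm at most one. On $\Lambda^t\mathbb R^B$ they satisfy
$$c_ac_{a'}^*=\delta_{aa'}I-c_{a'}^*c_a,\qquad\operatorname{tr}(c_{a'}^*c_a)=\frac{\delta_{aa'}}{q_0}\binom Bt.\tag{3}$$
For a word $i$, let $V_i=c^*_{i_1}\otimes\cdots\otimes c^*_{i_\ell}$, acting on $(\Lambda^t\mathbb R^B)^{\otimes\ell}$. This matrix has $N=\binom Bt^\ell$ columns and $\binom B{t+1}^\ell\le q_0^\ell N$ rows.

Let $O_1,\dots,O_d$ be independent Haar matrices in $SO(M)$, with $M>N$. Let $\xi_j$ be $N^{-1/2}$ times the first $N$ rows of $O_j$, so that $\xi_j\xi_j^\top=I_N/N$. Column $(j,i)$ of $X$ is the vectorization of
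$$(1-1/q_0)^{-\ell/2}\,V_i\xi_j.$$

*Off-diagonal entries.* For $I\subseteq[\ell]$, let $C_i^I$ apply $c_{i_l}$ in each factor $l\in I$ and the identity in the others. Put $y^I_{j,i}=e_{i_{I^c}}\otimes C^I_i\xi_j$, where $e_{i_{I^c}}$ is the basis vector indexed by the restriction of $i$ to $I^c$. Expanding the first identity in (3) gives
$$\langle V_i\xi_k,V_{i'}\xi_j\rangle=\sum_{I\subseteq[\ell]}(-1)^{|I|}\langle y^I_{k,i'},y^I_{j,i}\rangle.\tag{4}$$
By the second identity, for fixed $I$ and $j$ the vectors $y^I_{j,i}$ are orthogonal and have squared length $q_0^{-|I|}$. So for $j=k$, (4) equals $(1-1/q_0)^\ell\delta_{ii'}$, and $X_{(j)}^\top X_{(j)}=I$.

For $j\ne k$, view term $I$ of (4) as a matrix indexed by $(i,i')$. Its operator norm is at most $q_0^{-|I|}$, and it is diagonal if $|I|<\ell_0$. There are $2^\ell$ terms, the normalization costs at most $2^\ell$, and deleting a diagonal at most doubles an operator norm. Hence the off-diagonal part of $X_{(k)}^\top X_{(j)}$ satisfies
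$$\|R_{kj}\|_{\rm op}\le8^\ell q_0^{-\ell_0}.\tag{5}$$

*Diagonal entries.* For $j\ne k$, $\langle V_i\xi_k,V_i\xi_j\rangle$ is a centered function of $O_j$ that is $N^{-1/2}$-Lipschitz in the Frobenius norm. By concentration on $SO(M)$ [15], its absolute value exceeds $2^{-\ell}\kappa$ with probability at most $C\exp(-cMN4^{-\ell}\kappa^2)$.

Take $M=N+\lceil C4^\ell\kappa^{-2}\log(bd)/N\rceil$. A union bound gives a realization with all $\|\Delta_{kj}\|_{\rm op}\le\kappa$ and
$$n\le Cq_0^\ell\big(N^2+4^\ell\kappa^{-2}\log(bd)\big).\tag{6}$$

*Parameters for (i).* Take $\ell=\ell_0=1$, $q_0=8q$ and $t=\lceil b/q_0\rceil$. Then $N\le(eq_0)^t\le eq_0e^b$, so $N^2\le C8^b$. Now (5) and (6) give the claim.

*Parameters for (ii).* Put $\eta=\delta/10$ and $q_0=\lceil8^{1/\eta}\rceil$. Let $\ell$ be the least integer with $q_0^{(1-2\eta)\ell}\ge qb^\eta$, and let $\ell_0=\lceil(1-\eta)\ell\rceil$. Then $\ell\asymp_\delta\log b$, and (5) is at most $1/q$.

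Greedy selection finds at least $(B^\eta/2)^\ell$ words at mutual distance at least $\ell_0$. This is at least $b$ for some $t$ depending only on $\delta$, so $N^2\le b^{C_\delta}$. Finally,
$$(4q_0)^\ell\le q_0^{(1+\eta)\ell}\le C_\delta(qb^\eta)^{1+4\eta}\le C_\delta\,qb^\delta,$$
and (6) gives the claim. $\square$

### 5.2 Proof of Theorem 1

Implicit constants in this proof may depend on $A$. Set
$$\gamma=\frac1A,\quad\epsilon=\frac\gamma{50},\quad g=\Big\lfloor\frac{s_g}2\Big\rfloor,\quad u=\min\Big\{\lfloor s_0\rfloor,\Big\lceil\frac{1+\tau}{\epsilon^2}\Big\rceil\Big\},\quad m=\Big\lfloor\frac{s_0}u\Big\rfloor.$$
Then $m\asymp\Gamma$ and $gmu\asymp s$. If $D$ is bounded in terms of $A$, the theorem follows from $n\ge s$. So assume $D$ is large, and put
$$k_1=\tfrac18\epsilon g\log D\asymp s_gL,\qquad k_2=\max\{k_1,\ \gamma^2gmu/64-3\}\asymp s+s_gL.$$

Let $\mathcal V$ be the space of vectors supported on the first $mu$ positions of every group. By Lemma 2(b),
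$$\|v_{(G)}\|\le(1-\gamma)\|v_{(G^c)}\|\qquad\text{for }v\in\mathcal V\cap\ker X,\ |G|\le s_g.\tag{7}$$
Give $X\mathcal V$ the norm $\|y\|_E=\min\{\|h\|:h\in\mathcal V,\ Xh=y\}$, and take $|\cdot|,\theta_1,\theta_2$ from Lemma 3. It suffices to prove $\theta_1\theta_2>\epsilon\sqrt m/8$, because Lemma 3 then gives $n\gtrsim\sqrt{mk_1k_2}/\log(em)$. Suppose instead that
$$\theta_1\theta_2\le\epsilon\sqrt m/8.\tag{8}$$

**Step 1: Moving the chunks.** Draw a transversal $J$ and sign arrays $\sigma_1,\dots,\sigma_m\in\{\pm1\}^{g\times u}$, uniformly and independently. Let $x_i(J,\sigma_i)$ carry $\sigma_i$ on chunk $i$ of the groups in $J$, and let $x=\sum_ix_i(J,\sigma_i)$. The norms are
$$\nu=\|x_i\|=g(u+\sqrt{\tau u}),\qquad\mu=\|x\|=g(mu+\sqrt{\tau mu}).$$
Either $m=1$ or $\sqrt{\tau/u}\le\epsilon$. In both cases $m\nu\le(1+\epsilon)\mu$.

Fix $i$ and $\sigma_i$. By Lemma 3 there is a map $J\mapsto J^{(i)}$ on transversals, taking at most $e^{k_1}$ values, such that
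$$|Xx_i(J,\sigma_i)-Xx_i(J^{(i)},\sigma_i)|\le2\nu\theta_1.\tag{9}$$
Use the same map for $\sigma_i$ and $-\sigma_i$, and put $x'=\sum_ix_i(J^{(i)},\sigma_i)$.

By Lemma 4 and a union bound over the values of the map,
$$\mathbb P\big(|J\cap J^{(i)}|>\epsilon g\big)\le e^{k_1}e^{-4k_1}\le\epsilon.$$
Thus $\mathbb E\|x'_{(J)}\|\le2\epsilon m\nu\le4\epsilon\mu$.

Given $J$, the $m$ differences in (9) are independent and symmetric, so $\mathbb E|X(x-x')|^2\le4m\nu^2\theta_1^2$. By Markov's inequality, with probability at least $1/2$,
$$\|x'_{(J)}\|\le16\epsilon\mu\qquad\text{and}\qquad|X(x-x')|\le4\sqrt m\,\nu\theta_1.$$

By Lemma 3 and (8), the Euclidean ball of this radius is covered by at most $e^{k_2}$ $E$-balls of radius $\epsilon\mu$. Hence there are a fixed center $y_0$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge e^{-k_2}/2$ on which some $h\in\mathcal V$ satisfies
$$Xh=Xx-y_0,\qquad\|h\|\le(1+2\epsilon)\mu,\qquad\|h_{(J)}\|\le17\epsilon\mu.\tag{10}$$

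**Step 2: The case $k_2>k_1$.** Fix $J$ and define the seminorm
$$p(y)=\inf\{\|h_{(J)}\|+(1-\gamma)\|h_{(J^c)}\|:h\in\mathcal V,\ Xh=y\}.$$
By (7), $p(Xx)=\mu$. The function $F(\sigma)=p(Xx-y_0)$ therefore satisfies $F(\sigma)+F(-\sigma)\ge2\mu$, so it has a median that is at least $\mu$.

On $\mathbb R^{gmu}$, $F$ is convex with Lipschitz constant at most $\sqrt{gmu}+\sqrt{\tau g}=\mu/\sqrt{gmu}$. On $\mathcal E$, (10) gives $F\le(1-\gamma+19\epsilon)\mu\le(1-\gamma/2)\mu$.

Talagrand's inequality [15] states that a convex $1$-Lipschitz function of independent signs deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$. Hence
$$\mathbb P(\mathcal E)\le4e^{-\gamma^2gmu/64}=4e^{-3-k_2}<e^{-k_2}/2,$$
a contradiction.

**Step 3: The case $k_2=k_1$.** For an outcome in $\mathcal E$, put $H=J\cup\{j:\|h_{(j)}\|>\epsilon\mu/g\}$. Then $|H|\le3g/\epsilon$.

Draw two independent outcomes conditioned on $\mathcal E$, and mark the second with tildes. By Lemma 4, each of the events $|J\cap\tilde H|>\epsilon g$ and $|\tilde J\cap H|>\epsilon g$ has probability at most $2e^{k_1}e^{-4k_1}<1/2$. Fix a pair for which neither occurs, and set
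$$v=x-h-\tilde x+\tilde h\in\mathcal V\cap\ker X,\qquad G=(J\setminus\tilde H)\cup(\tilde J\setminus H).$$

On $J\setminus\tilde H$, the vector $x$ has norm at least $(1-\epsilon)\mu$ and $\tilde x$ vanishes. There $h$ and $\tilde h$ have norms at most $17\epsilon\mu$ and $\epsilon\mu$. The symmetric bounds hold on the disjoint set $\tilde J\setminus H$. Since $\|v\|\le(4+4\epsilon)\mu$,
$$\|v_{(G)}\|\ge2(1-19\epsilon)\mu,\qquad\|v_{(G^c)}\|\le2(1+21\epsilon)\mu.$$
As $(1-19\epsilon)/(1+21\epsilon)\ge1-40\epsilon>1-\gamma$, this contradicts (7). $\square$

### 5.3 Proof of Theorem 2

Apply Lemma 1 with $\kappa=1/(8s_g)$ and $q=\lceil16s_g\sqrt\Gamma\rceil$. Since $\|v\|\ge(1+\sqrt\tau)\|v\|_{1,2}$, we have
$$(\sqrt{s_0}+\sqrt\tau)\|v\|_{1,2}\le2\sqrt\Gamma\,\|v\|.\tag{11}$$
If $Xv=0$, then $v_{(j)}=-\sum_{k\ne j}(\Delta_{jk}+R_{jk})v_{(k)}$ for each $j$.

Let $|G|\le s_g$, and let $S$ contain $s_j$ coordinates of group $j\in G$, where $\sum_js_j\le s$. Then $\sum_j\sqrt{s_j}\le s_g\sqrt{s_0}$, so
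$$\|v_S\|_1+\sqrt\tau\|v_{(G)}\|_{1,2}\le s_g\kappa\|v\|+\frac{s_g(\sqrt{s_0}+\sqrt\tau)}q\|v\|_{1,2}\le\frac{\|v\|}4.$$
Lemma 2(a) completes the proof. $\square$

### 5.4 Proof of Theorem 3

Let $g=\lfloor s_g/6\rfloor$, and let $C_0$ be a large absolute constant. If $D\le K^{C_0}$, then $n\ge s$ gives $s_0\le KL\lesssim K\log K$, and we are done. Otherwise set
$$k_1=\frac{g\log D}{400},\qquad\rho=\frac{k_1}{2Ks_gL}\asymp\frac1K,\qquad\epsilon=\frac\rho{10},\qquad k_2=\frac{(\lfloor\epsilon g\rfloor+1)\log D}{400}.$$
Then $\epsilon\le1/20$, $10\le k_2\le k_1$ and $D\ge(e/\epsilon)^2$. Put $u=1+\lfloor\tau/\epsilon^2\rfloor$ and $m=\lfloor s_0/u\rfloor$. Since $s_0\lesssim(m+1)(1+\tau K^2)$, it suffices to prove, for $m\ge1$, that
$$m\lesssim K^4\min(K,s_g)\log^2K.\tag{12}$$

Give the range of $X$ the norm $\|y\|_E=\min\{\|h\|:Xh=y\}$. Lemma 3 supplies $|\cdot|,\theta_1,\theta_2$ with
$$\theta_1\theta_2\lesssim K\sqrt{\min(K,s_g)}\,\log K.\tag{13}$$

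Call two transversals *far* if they share at most $g/20$ groups, and *very far* if they share at most $\epsilon g$. By Lemma 4, a random transversal fails to be far from a given one with probability at most $e^{-10k_1}$. It fails to be very far with probability at most $e^{-200k_2}$.

**Step 1: Classes.** Let $a_i(J)$ be the indicator of chunk $i$ in the groups of $J$, scaled to have $\ell_1$ norm one. Then $\|a_i(J)\|=1+\sqrt{\tau/u}\le1+\epsilon$.

For each $i$, Lemma 3 partitions the transversals into at most $e^{k_1}$ *$i$-classes*. Within a class, the vectors $Xa_i(J)$ have Euclidean diameter at most $4\theta_1$.

Call a class *large* if its measure is at least $e^{-2k_1}$. Call $J$ *typical* if its $i$-class is large for at least $3m/4$ indices $i$. For each $i$ the remaining classes have total measure at most $e^{-k_1}$, so at least half of all transversals are typical.

**Step 2: Triples.** We construct $\lfloor e^{k_2}\rfloor+1$ triples $(J,J',J'')$ one after another. First choose a typical $J$ that is very far from every member of every earlier triple. This is possible because $3e^{k_2}e^{-200k_2}<1/2$.

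For $l\in[m]$, let $Q_l$ be the convex hull of the vectors $a_l(\cdot)$ over the $l$-class of $J$. Put $W_l=X(Q_l-Q_l)$ and $W=\frac1m\sum_lW_l$. Some index $i$ has a large class and satisfies the conclusion of Lemma 5.

In that class, choose greedily $\lfloor e^{k_1}\rfloor+1$ transversals that are far from each other, from $J$, and from all members of earlier triples. The excluded measure never exceeds $5e^{k_1}e^{-10k_1}<e^{-2k_1}$, so this is possible.

Since $(1+2\rho)^n\le e^{k_1}$, two of them, $J'$ and $J''$, satisfy $\rho X(a_i(J')-a_i(J''))\in2W$. That is,
$$\frac{\rho m}4X\big(a_i(J')-a_i(J'')\big)=\frac12\sum_{l=1}^mX(z_l^+-z_l^-)\qquad\text{for some }z_l^\pm\in Q_l.\tag{14}$$

**Step 3: Rounding.** For independent uniform signs $\sigma_l$, put
$$x=\sum_l\sigma_la_l(J)+\frac{\rho m}4\big(a_i(J')-a_i(J'')\big),\qquad h=\sum_l\sigma_lz_l^{\sigma_l}.$$
The vectors $\sigma_lX(z_l^{\sigma_l}-a_l(J))$ are independent and have length at most $4\theta_1$. Their means add up to (14). So $\mathbb E|X(x-h)|^2\le16m\theta_1^2$, and we may fix signs with
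$$|X(x-h)|\le4\theta_1\sqrt m,\qquad\|h\|\le(1+\epsilon)m.$$

**Step 4: Comparing two triples.** There are more than $e^{k_2}$ triples. By Lemma 3, two of them satisfy
$$\|X(x-h-\tilde x+\tilde h)\|_E\le8\theta_1\theta_2\sqrt m.$$
The vector $x-\tilde x$ lives on $mu$ positions of at most $6g$ groups, so it is $(s,s_g)$-sparse. Exactness gives
$$\|x-\tilde x\|_1\le\|x-\tilde x\|=\|X(x-\tilde x)\|_E\le2(1+\epsilon)m+8\theta_1\theta_2\sqrt m.\tag{15}$$

On the other hand, $x-\tilde x$ is a sum of six pieces, each spread evenly over one transversal. Two have $\ell_1$ norm $m$ and lie on very far transversals. The other four have norm $\rho m/4$, and the remaining 14 pairs of transversals are far.

Apply the inequality $|\sum_rt_r|\ge\sum_r|t_r|-2\sum_{r<r'}\min(|t_r|,|t_{r'}|)$ in each coordinate. This gives
$$\|x-\tilde x\|_1\ge2m+\rho m-2\epsilon m-28\cdot\frac{\rho m}{80}.$$
With (15) and $\epsilon=\rho/10$, we obtain $\sqrt m\le32\,\theta_1\theta_2/\rho$. Now (13) gives (12). $\square$

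### 5.5 Proof of Corollary 1

Theorem 3 implies $s_0\lesssim(1+\tau)K^8$, which is the lower bound.

For $1\le k\le d$, a Gaussian matrix with $Ck(b+\log(ed/k))$ rows satisfies $\|v\|_2\le C\|v\|_{1,2}/\sqrt k$ on its kernel, with positive probability [7, Section 1.1]. By Cauchy–Schwarz and (11), the left side of the condition in Lemma 2(a) is then at most $C\sqrt{s_g\Gamma/k}\,\|v\|$. Take $k$ to be a large constant multiple of $s_g\Gamma$. If this exceeds $d$, use the identity matrix. In both cases $n\lesssim\Gamma s_g(b+L)$. $\square$

### 5.6 Proof of Theorem 4

**Step 1: The design.** Put
$$r=\lceil\sqrt{s\tau}\,\rceil,\qquad q=\lceil60s_g(1+s/\tau)^{1/4}\rceil,\qquad\kappa=\frac1{8s_g},\qquad\eta=\frac1{4s_g^2}.$$
Since $s\tau\ge1$, we have $\sqrt{s\tau}\le r\le2\sqrt{s\tau}$. Hence
$$q\ge24s_g\sqrt{1+4s/r}\qquad\text{and}\qquad q\ge24s_g\sqrt{r/\tau}.\tag{16}$$
Let $\Omega=[r]^b$ with the uniform measure, and let $\Omega_i=\{\omega:\omega_i=1\}$.

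Take a finite field $\mathbb F$ whose size is between $d^{1/(\eta|\Omega|)}$ and twice that number. For large $d$ we can regard $\Omega$ as a subset of $\mathbb F$, and $\log|\mathbb F|\ge8^b$. Assign to the groups distinct polynomials $f_1,\dots,f_d$ over $\mathbb F$ of degree at most $\eta|\Omega|$. Any two agree on at most an $\eta$ fraction of $\Omega$.

By Lemma 1(i), take $(\kappa,q)$-designs $X^0$ with $d$ groups and $Y$ with groups indexed by $\mathbb F$. For $\omega\in\Omega$, let column $(j,i)$ of $X^\omega$ be column $(f_j(\omega),i)$ of $Y$ if $\omega_i=1$, and zero otherwise. Stack $X^0$ and all the $X^\omega$ to form $X$. For large $d$,
$$n\le Cq\kappa^{-2}\big(\log d+|\Omega|\log|\mathbb F|\big)\le Cs_g^5(1+s/\tau)^{1/4}\log d.$$

**Step 2: Collisions.** Let $\beta$ be $(s,s_g)$-sparse with group support $G$. Let $U\subseteq[b]$ be the set of positions at which some group of $\beta$ is nonzero, so $|U|\le s$.

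Let $\mathcal B$ be the set of $\omega$ at which two of the $f_j$, $j\in G$, agree. Its measure is at most $1/8$. Let $T$ be the set of $i\in U$ for which $\mathcal B$ contains more than half of $\Omega_i$. The events $\Omega_i$ are independent, so Cauchy–Schwarz gives
$$\frac{3|T|}{8r}\le\mathbb E\Big[1_{\mathcal B}\sum_{i\in T}\Big(1_{\Omega_i}-\frac1r\Big)\Big]\le\sqrt{\frac{|T|}{8r}}.$$
Thus $|T|\le r$.

Call $\omega$ *usable* if $\omega\notin\mathcal B$ and $\omega_i=1$ for at most $1+4s/r$ positions $i\in U$. For $i\in U\setminus T$, Markov's inequality shows that at least a quarter of $\Omega_i$ is usable. For such $i$, let $\pi_i$ be the reciprocal of the number of usable points in $\Omega_i$. With $\pi_0=r/|\Omega|$ we have $\pi_0\le\pi_i\le4\pi_0$. For all other positions put $\pi_i=0$.

**Step 3: The certificate.** We add three vectors from the row space of $X$.

First, for each usable $\omega$, apply Lemma 6 to $Y$. On the distinct groups $f_j(\omega)$, $j\in G$, prescribe the entries $\pi_i1\{\omega_i=1\}\operatorname{sgn}(\beta_{j,i})$. Each prescribed block has $\ell_2$ norm at most $4\pi_0\sqrt{1+4s/r}$. By (16), entry $i$ of every other group of $Y$ is at most $\pi_i/4+\pi_0/2$ in absolute value.

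Sum the corresponding vectors in the row spaces of the $X^\omega$. On $G$, the sum equals $\operatorname{sgn}(\beta)$ at positions outside $T$ and zero at positions in $T$. Outside $G$, its entries are bounded by $1$, and by $1/2$ at positions in $T$.

Second, apply Lemma 6 to $X^0$, prescribing $\operatorname{sgn}(\beta_{(j)})$ at positions in $T$ and zero elsewhere. Each block outside $G$ is then a sum of two parts. One is supported on $T$ with entries bounded by $1/4$. The other has $\ell_2$ norm at most $3s_g\sqrt r/q\le\sqrt\tau/8$.

Third, apply Lemma 6 to $X^0$, prescribing $\sqrt\tau\beta_{(j)}/\|\beta_{(j)}\|_2$. Each block outside $G$ has $\ell_2$ norm at most $(1/4+1/20)\sqrt\tau$.

The total $w$ is a subgradient of $\|\cdot\|$ at $\beta$ on the groups in $G$. For $k\notin G$, $w_{(k)}$ is a vector of $\ell_\infty$ norm at most $1$ plus a vector of $\ell_2$ norm at most $\sqrt\tau/2$. For $v\in\ker X$ we have $\langle w,v\rangle=0$, so
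$$\|\beta+v\|\ge\|\beta\|+\sum_{k\notin G}\big(\|v_{(k)}\|-\langle w_{(k)},v_{(k)}\rangle\big)\ge\|\beta\|+\frac{\sqrt\tau}2\|v_{(G^c)}\|_{1,2}.$$
Every minimizer is therefore supported on $G$. The columns of $X^0$ in $G$ are independent by Lemma 6, so the minimizer is $\beta$. $\square$

## Appendix: Technical Lemmas

**Lemma 2 (Null space conditions).**

*(a) Suppose that $\|v_S\|_1+\sqrt\tau\|v_{(G)}\|_{1,2}\le\|v\|/4$ for all $v\in\ker X$, all $|G|\le s_g$, and all sets $S$ of at most $s$ coordinates in the groups $G$. Then $X$ is $4$-stable.*

*(b) If $X$ is $A$-stable, $v\in\ker X$ and $v_{(G)}$ is $(s,s_g)$-sparse, then $\|v_{(G)}\|\le(1-1/A)\|v_{(G^c)}\|$.*

*Proof.* (a) Let $\beta,z$ be as in Definition 1 and put $v=z-\beta$. Let $\beta'$ be sparse, with support $S$ and group support $G$. Then
$$\|\beta'+v\|\ge\|\beta'\|+\|v\|-2\big(\|v_S\|_1+\sqrt\tau\|v_{(G)}\|_{1,2}\big)\ge\|\beta'\|+\|v\|/2.$$
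Also $\|\beta'+v\|\le\|z\|+\|\beta-\beta'\|\le\|\beta'\|+2\|\beta-\beta'\|$. Hence $\|v\|\le4\|\beta-\beta'\|$.

(b) If the inequality fails, put $\beta=v_{(G)}+v_{(G^c)}/(2A)$ and $z=\beta-v$. Then $\|z\|\le\|\beta\|$, so stability gives $\|v\|\le\|v_{(G^c)}\|/2$. This forces $v=0$, a contradiction. $\square$

**Lemma 3 (Euclidean structure).** *Let $\|\cdot\|_E$ be a norm on a space of dimension at most $n$. Let $k_1,k_2\ge1$ and $R=n/\sqrt{k_1k_2}$. There are a Euclidean norm $|\cdot|$ and radii with $\theta_1\theta_2\le CR\log(e+R)$ such that:*

- *the $E$-unit ball is covered by at most $e^{k_1}$ Euclidean balls of radius $\theta_1$;*
- *the Euclidean unit ball is covered by at most $e^{k_2}$ $E$-balls of radius $\theta_2$.*

*Proof.* Pisier's theorem [9] (see also [10, Remark 1.2]) gives, for each $\alpha\in(1/2,1]$, a Euclidean norm with the following property. For every integer $k\ge1$, each of the two unit balls is covered by $2^{k-1}$ balls of the other norm with radius $C(2\alpha-1)^{-1/2}(n/k)^\alpha$. Use $k=\lceil k_1\rceil$ and $k=\lceil k_2\rceil$, with $2\alpha-1=1/\log(e+R)$. $\square$

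**Lemma 4 (Random transversals).** *Let $H$ be a set of at most $ag$ groups. If $\eta>0$ and $D\ge(ea/\eta)^2$, then*
$$\mathbb P(|J\cap H|>\eta g)\le D^{-(\lfloor\eta g\rfloor+1)/2}.$$

*Proof.* The count is a sum of independent indicators with total mean at most $ag/D$. It reaches $r=\lfloor\eta g\rfloor+1$ with probability at most $(ag/D)^r/r!\le(ea/(\eta D))^r$. $\square$

**Lemma 5 (Minkowski averages).** *Let $W_1,\dots,W_m\subset\mathbb R^n$ be origin-symmetric compact convex sets, let $W=\frac1m\sum_iW_i$, and let $\rho>0$. More than $m/2$ indices $i$ have the following property. Any list of more than $(1+2\rho)^n$ points of $W_i$ has two entries $y,y'$ with $\rho(y-y')\in2W$.*

*Proof.* The case $W=\{0\}$ is trivial. Otherwise work in the span of $W$, which has dimension $n_1\le n$ and contains every $W_i$.

The mixed volumes $V_i=V(W,\dots,W,W_i)$ are nonnegative, and by linearity their average is $\operatorname{vol}W$ [16]. So $V_i\le2\operatorname{vol}W$ for more than $m/2$ indices. Fix one.

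By the Brunn–Minkowski inequality, $f(t)=\operatorname{vol}(W+tW_i)^{1/n_1}$ is concave. Moreover $f'(0)=f(0)V_i/\operatorname{vol}W\le2f(0)$. Hence
$$\operatorname{vol}(W+\rho W_i)\le(1+2\rho)^n\operatorname{vol}W.$$
The translates $\rho y+W$ all lie in $W+\rho W_i$, so two of them meet. $\square$

**Lemma 6 (Interpolation).** *Let $X$ be a $(\kappa,q)$-design with $\kappa=1/(8s_g)$ and $q\ge8s_g$, and let $|G|\le s_g$. The columns in $G$ are linearly independent. Given $z_j\in\mathbb R^b$ with $\|z_j\|_2\le Z$ for $j\in G$, some $w$ in the row space of $X$ has $w_{(j)}=z_j$ on $G$ and, for $k\notin G$,*
$$w_{(k)}=w'_k+w''_k,\qquad|w'_{k,i}|\le\tfrac14\max_j|z_{j,i}|,\qquad\|w'_k\|_2\le Z/4,\qquad\|w''_k\|_2\le3s_gZ/q.$$

*Proof.* Write the Gram matrix of the columns in $G$ as $I+\Delta+R$, where $\Delta$ and $R$ have blocks $\Delta_{kj}$ and $R_{kj}$. In the norm $\|y\|_{\infty,2}=\max_j\|y_j\|_2$, these two operators have norms at most $1/8$ and $s_g/q\le1/8$. So the Gram matrix is invertible.

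Put $y=(I+\Delta+R)^{-1}z$ and $y^0=(I+\Delta)^{-1}z$. Both have norm at most $2Z$, and
$$\|y-y^0\|_{\infty,2}=\|(I+\Delta)^{-1}Ry\|_{\infty,2}\le4s_gZ/q.$$
Since $\Delta$ acts on each position separately, $\max_j|y^0_{j,i}|\le2\max_j|z_{j,i}|$.

Take $w=X^\top\sum_{j\in G}X_{(j)}y_j$ and $w'_k=\sum_j\Delta_{kj}y^0_j$. The bounds on $w'_k$ follow from $s_g\kappa=1/8$. The remainder is
$$w''_k=\sum_j\Delta_{kj}(y_j-y^0_j)+\sum_jR_{kj}y_j,$$
which has $\ell_2$ norm at most $(\tfrac12+2)s_gZ/q$. $\square$
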